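# Every closed set times a square is the solution set of a pseudoinvex program

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudoinvex programs are considered under the hypotheses of Liu, Yang and Lee (J. Inequal. Appl., 2011:32, 2011): Conditions A and C hold and the upper Dini derivative is subodd, while the kernel need not be continuous. For every nonempty closed set $K\subseteq R^m$, a locally Lipschitz program of this kind is constructed whose solution set is exactly $K\times[0,1]^2$. The square may be replaced by two of its adjacent sides. For continuous objectives, it cannot be replaced by any compact subset of a line, so two additional variables are necessary. It is also shown that every finite homotopy type occurs with a coercive, everywhere differentiable objective. In contrast, coercive $C^1$ objectives are known to have connected solution sets. The results carry over to variational-like inequalities of Stampacchia and Minty type.

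**Keywords:** Solution sets, Pseudoinvex programs, Condition C, Dini directional derivatives, Variational-like inequalities

## 1 Introduction

A convex program has a convex solution set, which Mangasarian [1] described in terms of any one of its points. Jeyakumar and Yang [2] obtained such descriptions for pseudolinear programs, and Yang [3] for differentiable pseudoinvex programs. Liu et al. [4] treated nondifferentiable pseudoinvex programs under Conditions A and C and suboddness of the upper Dini derivative. Their counterpart of convexity is the $\eta$-invexity of the solution set [4, Theorem 4.1]. We ask whether this conclusion can be strengthened to one about the shape of the set, such as connectedness or contractibility.

For smooth functions there are results of this kind. Pucci and Serrin [5] derived connectedness of the set of minimizers from the mountain pass theorem. Thoma et al. [6] proved that a coercive $C^1$ invex function has connected sublevel sets, and gave a noncoercive example minimized on two parallel lines. Boumal et al. [7] showed that the minimizers of a smooth, globally Polyak-Łojasiewicz function on $R^n$ form a contractible manifold. One might expect the hypotheses of [4] to substitute for smoothness. Suboddness excludes concave corners, and Condition C forces every point to descend to a minimizer along a straight segment that crosses no other such segment.

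We show that these hypotheses do not restrict the homotopy type of the solution set. For every nonempty closed $K\subseteq R^m$, the product of $K$ with a square, or with a bent arc, is the solution set of a locally Lipschitz program satisfying them (Theorem 4.1). For continuous objectives, a straight arc does not suffice (Theorem 4.2). Every finite homotopy type occurs even for coercive differentiable objectives (Theorem 5.1). Thus the theorem of [6] fails without continuity of the gradient, even if Conditions A and C are added. As in [4], the kernel is not required to be continuous; Remark 4.1 shows that this is unavoidable.

Two standard tools are used. One is the sup-convolution of Lasry and Lions [8]; related transforms of the squared distance function were studied by Zhang et al. [9]. The other is the cubical model of a simplicial complex [10].

## 2 Preliminaries

Throughout, $f:R^n\to R$ is continuous, $\eta:R^n\times R^n\to R^n$ is a mapping, and $r_+=\max\{r,0\}$. We write $S$ for the solution set of

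$$(P)\qquad \min f(x),\quad x\in R^n,$$

and assume that $S\ne\emptyset$. The upper Dini derivative is

$$f'_+(x;v)=\limsup_{t\to0^+}\frac{f(x+tv)-f(x)}{t}.$$

It is *subodd* if $f'_+(x;-v)\ge-f'_+(x;v)$ for all $x,v$.

**Definition 2.1.** (See [4]) *The function $f$ is pseudoinvex with respect to $\eta$ if $f(x)<f(y)$ implies $f'_+(y;\eta(x,y))<0$.*

**Condition A** (See [11]): $f(y+\eta(x,y))\le f(x)$ for all $x,y$.

**Condition C** (See [12]): For all $x,y$ and $t\in[0,1]$,

$$\eta(y,y+t\eta(x,y))=-t\eta(x,y),\qquad \eta(x,y+t\eta(x,y))=(1-t)\eta(x,y).$$

**Definition 2.2.** *The pair $(f,\eta)$, with $f$ continuous, is admissible if*

1. *$f$ is pseudoinvex with respect to $\eta$;*
2. *Conditions A and C hold;*
3. *$f'_+$ is subodd.*

Continuity implies radial upper semicontinuity. Hence an admissible pair satisfies every hypothesis of Theorems 4.1 and 4.2 and Lemma 4.1 of [4].

## 3 Pseudoinvexity and descent maps

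Zălinescu [13] pointed out errors in published examples of kernels satisfying Condition C. We verify this condition once, for a general construction. The resulting criterion plays the role that the stationary point criterion [14] plays for invexity.

**Definition 3.1.** *A mapping $\pi:R^n\to S$ is a descent map for $f$ if it is the identity on $S$ and, for every $y\notin S$,*

*(D1) $f'_+(y;\pi(y)-y)<0$;*

*(D2) $\pi(y')=\pi(y)$ for all $y'\in[y,\pi(y)]\setminus S$.*

Replacing $\pi(y)$ by the first point of $S$ on $[y,\pi(y)]$ gives another descent map, which we call *reduced*. For a reduced map, put $I(y)=[y,\pi(y)]$. Then:

- $I(y')=[y',\pi(y)]$ for every $y'\in I(y)$. In particular, two of these segments that share a point outside $S$ are collinear.
- $f$ decreases strictly along $I(y)$, because a continuous function with negative upper right Dini derivative on $[0,1)$ is strictly decreasing on $[0,1]$.

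**Theorem 3.1.** *Let $f$ be continuous with $S\neq\emptyset$. Then $f$ is pseudoinvex with respect to some $\eta$ satisfying Conditions A and C if and only if $f$ has a descent map.*

**Proof.** Given $\eta$, fix $\bar x\in S$ and put $\pi(y)=y+\eta(\bar x,y)$ for $y\notin S$. Condition A gives $\pi(y)\in S$, pseudoinvexity gives (D1), and the second identity of Condition C gives (D2).

Conversely, let $\pi$ be a reduced descent map. Define $\eta(x,y)=T(x,y)-y$, where

$$T(x,y)=\begin{cases}\text{the point of } I(y)\text{ at which } f \text{ equals } f(x),& f(x)\le f(y),\\ x,& f(x)>f(y),\ y\in I(x),\\ y,& f(x)>f(y),\ y\notin I(x).\end{cases}$$

Condition A holds in each case. If $f(x)<f(y)$, then $\eta(x,y)$ is a positive multiple of $\pi(y)-y$, so (D1) gives pseudoinvexity.

With $y_t=y+t\eta(x,y)$, Condition C reads

$$T(y,y_t)=y,\qquad T(x,y_t)=T(x,y).\tag{3.1}$$

Since $T(y,y)=y$, this holds whenever $y_t=y$, which covers the third case. Let $y_t\ne y$.

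In the first case, $y_t\in I(y)$ and $f(y_t)<f(y)$, so $T(y,y_t)=y$. Also $T(x,y)\in I(y_t)$, which gives the second identity.

In the second case, $y\in I(y_t)$, so $T(y,y_t)=y$. Also $y_t\in I(x)$, so $T(x,y_t)=x$. ∎

## 4 Solution sets of nondifferentiable pseudoinvex programs

Let $K\subseteq R^m$ be nonempty and closed, and let $d(z)=\operatorname{dist}(z,K)$. For each $z$, choose a nearest point $p(z)\in K$. Given $z_0\notin K$, write

$$z_t=z_0+t(p(z_0)-z_0),\qquad r=d(z_0).$$

By the triangle inequality and its equality case, $d(z_t)=(1-t)r$ and $p(z_t)=p(z_0)$ for $0\le t\le1$. Define

$$g_\lambda(z)=\max_{u\in R^m}\left\{d(u)^2-\frac{|u-z|^2}{\lambda}\right\}\quad(0<\lambda<1),\qquad g_0=d^2,\qquad g=g_{1/2}.$$

**Lemma 4.1.** *The following statements hold.*

*(i) $d^2\le g_\lambda\le d^2/(1-\lambda)$.*

*(ii) The function $(z,\lambda)\mapsto g_\lambda(z)$ is locally Lipschitz on $R^m\times[0,1)$. It is $C^1$ on $R^m\times(0,1)$, with $\partial_\lambda g_\lambda\ge0$.*

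*(iii) For $0<\lambda<1$,*

$$\langle\nabla g_\lambda(z),p(z)-z\rangle\le-\frac{g_\lambda(z)-d(z)^2}{\lambda}-\frac{1-\lambda}{4}|\nabla g_\lambda(z)|^2.$$

*(iv) If $0\le\lambda\le t<1$, then $g_\lambda(z_t)=r^2(1-t)^2/(1-\lambda)$.*

*(v) The function $G(t)=g(z_t)$ satisfies $G'(t)\le-2r^2t(1-t)$ on $[0,1)$.*

**Proof.** The function $d(u)^2-|u|^2$ is an infimum of affine functions. Hence the function being maximized is strongly concave and has a unique maximizer $J$. Taking $u=z$ gives the lower bound in (i), and $d(u)\le d(z)+|u-z|$ gives the upper bound. The same two facts give

$$|J-z|\le \frac{2\lambda\, d(z)}{1-\lambda}.$$

Being unique and locally bounded, $J$ is continuous in $(z,\lambda)$. We may therefore differentiate with the maximizer held fixed (Danskin's theorem [15]):

$$\nabla g_\lambda=2(J-z)/\lambda,\qquad \partial_\lambda g_\lambda=|J-z|^2/\lambda^2.$$

Both expressions stay locally bounded as $\lambda\to0$. Together with (i), this proves (ii).

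Since $d(J)\le|J-p(z)|$,

$$g_\lambda(z)\le d(z)^2-2\langle J-z,p(z)-z\rangle-(1/\lambda-1)|J-z|^2.$$

Substituting $J-z=\lambda\nabla g_\lambda/2$ proves (iii).

For (iv), the point $u=z_s$ with $1-s=(1-t)/(1-\lambda)$ attains the upper bound in (i).

Finally,

$$G(t)-r^2(1-t)^2\ge r^2t(1-t)^2.\tag{4.1}$$

For $t\ge1/2$, this follows from (iv). For $t\le1/2$, taking $u=z_0$ shows that the left side is at least $r^2t(2-3t)$, and $2-3t\ge(1-t)^2$. By (iii), $(1-t)G'(t)$ is at most $-2$ times the left side of (4.1). This proves (v). ∎

We now give the main result. Put

$$Q=[0,1]^2,\qquad \Lambda=([0,1]\times\{0\})\cup(\{0\}\times[0,1]).$$

**Theorem 4.1.** *Let $K\subseteq R^m$ be nonempty and closed, and let $L=Q$ or $L=\Lambda$. Then there is an admissible pair $(f,\eta)$ on $R^{m+2}$ such that*

1. *$S=K\times L$;*
2. *$f$ is locally Lipschitz;*
3. *$f$ is coercive if $K$ is compact.*

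Moving toward a nearest point of $K$ decreases $g$ to first order, except at its critical points. In the proof, one additional variable supplies a descent segment at each critical point outside $K$. The other moves the remaining segments out of its way.

**Proof.** Write $x=(z,a,b)\in R^m\times R\times R$. Let $\kappa=0$ if $L=Q$ and $\kappa=1$ if $L=\Lambda$. Put

$$\lambda(a)=\frac{a_+^2}{1+a_+^2},\qquad M(z,a)=\max\{g(z)-a,\ g_{\lambda(a)}(z)\},$$

$$\varphi(a,b)=(a-1)_+^2+(b-1)_+^2+(-b)_+^2,$$

and define

$$f(z,a,b)=M(z,a)+a^2g(z)+b^2g(z)^2+\varphi(a,b)+\kappa a_+^4b_+^2.\tag{4.2}$$

(i) We prove statements 1-3 and suboddness. By Lemma 4.1, $f$ is locally Lipschitz and

$$f(z,a,b)\ge\max\{d(z)^2,-a\}+\varphi(a,b)+\kappa a_+^4b_+^2,$$

with equality for $z\in K$. Thus $f\geq0$, its zero set is $K\times L$, and it is coercive when $K$ is compact.

At a point with $a\le0$, the maximum $M$ is attained by the $C^1$ function $g-a$. Near a point with $a>0$, both of its entries are $C^1$. Hence, near each $x$, there is a $C^1$ function $F\le f$ with $F(x)=f(x)$. It follows that $f'_+(x;v)\ge\langle\nabla F(x),v\rangle$ for all $v$, so $f'_+$ is subodd.

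By Theorem 3.1, it remains to construct a descent map.

(ii) We define $\pi$ and prove (D2). Let $Z=\{z\notin K:\nabla g(z)=0\}$, and let

$$E=\{(z_t,\,t/2,\,0): z_0\in Z,\ 0\le t<1\}.$$

For $z\notin K$, put

$$\sigma=\begin{cases}\min\{a/d(z),\ d(z)/a\},& a>0\text{ and }b\ge0,\\ 0,&\text{otherwise.}\end{cases}$$

For $x\notin S$, define

$$\pi(x)=\begin{cases}(z,0,0),& z\in K,\\ (p(z),1/2,0),& x\in E,\\ (p(z),0,\sigma),& z\notin K,\ x\notin E.\end{cases}$$

Since $0\le\sigma\le1$, all these points lie in $K\times\Lambda\subseteq S$. Property (D2) is clear in the first two cases.

In the third case, consider the point with parameter $t\in(0,1)$ on $[x,\pi(x)]$. Both $a$ and $d$ have been multiplied by $1-t$, and $b$ has become $(1-t)b+t\sigma$. If $\sigma>0$, the new value of $b$ is positive. If $a\le0$ or $b<0$, that inequality persists. Hence $\sigma$ and $p$ are unchanged.

The new point is not in $E$. Indeed, every point of $E$ either has first component in $Z$, or satisfies $a>0$ and $b=0$. Lemma 4.1(v) excludes the first possibility, and the preceding paragraph excludes the second. This proves (D2).

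(iii) We prove (D1) for $z\in K$. On $\{z\}\times R^2$,

$$f=(-a)_++\varphi+\kappa a_+^4b_+^2.$$

The first two terms are convex and vanish at the origin. The last is nonnegative and positively homogeneous of degree six. Therefore $f'_+(x;\pi(x)-x)\le-f(x)<0$.

(iv) We prove (D1) on $E$. Since $\lambda(t/2)\le t$, Lemma 4.1(iv) gives $f(z_t,t/2,0)=\max\{F_1(t),F_2(t)\}$, where

$$F_1=\Big(1+\frac{t^2}4\Big)G-\frac t2,\qquad F_2=r^2(1-t)^2\Big(1+\frac{t^2}4\Big)+\frac{t^2}{4}G.$$

Using $G\le2r^2(1-t)^2$ and Lemma 4.1(v), we obtain, for $0\le t<1$,

$$F_1'\le-2r^2t(1-t)+r^2t(1-t)^2-\tfrac12<0,$$

$$F_2'\le-2r^2(1-t)+\tfrac32r^2t(1-t)^2<0.$$

So their maximum has a negative right derivative.

(v) We prove (D1) for $z\notin K$, $x\notin E$. The direction is $v=(p(z)-z,-a,\sigma-b)$. Put $\gamma=\langle\nabla g(z),p(z)-z\rangle$. By Lemma 4.1(iii), $\gamma\le0$, with equality only if $z\in Z$.

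The function $\varphi$ is convex and is minimized at $(0,\sigma)$, so its derivative along $v$ is nonpositive. Let $\dot M$ be the right derivative of $M$ along $v$. Dropping the nonpositive term $(a^2+2b^2g)\gamma$, we get

$$f'_+(x;v)\le\dot M-2a^2g+2b(\sigma-b)g^2+\kappa a_+^4(2b_+\sigma-6b_+^2).\tag{4.3}$$

Suppose that $a\le0$. Then $\sigma=0$ and $M=g-a$ along the segment, so

$$f'_+(x;v)\le\gamma+a-2a^2g-2b^2g^2.$$

Every term is nonpositive, and $g>0$. All terms vanish only if $z\in Z$ and $a=b=0$, and such a point belongs to $E$.

Suppose that $a>0$. The derivative along $v$ of the second entry of $M$ is

$$\langle\nabla g_{\lambda(a)}(z),p(z)-z\rangle-a\lambda'(a)\,\partial_\lambda g_{\lambda(a)}(z)\le0.$$

If the first entry attains the maximum, then $g-d^2\ge a$. Lemma 4.1(iii) then gives $\gamma\le-2a$, so the derivative $\gamma+a$ of that entry is negative. Thus $\dot M\le0$. Maximizing the last two terms of (4.3) over $b$ yields

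$$f'_+(x;v)\le-2a^2g+\tfrac12g^2\sigma^2+\tfrac16a^4\sigma^2.$$

From $g\le2d^2$ and $\sigma\le a/d$, we have $\frac12g^2\sigma^2\le a^2g$. From $\sigma\le d/a$ and $d^2\le g$, we have $a^4\sigma^2\le a^2g$. Consequently, $f'_+(x;v)\le-\frac56a^2g<0$. ∎

A compact metrizable space of covering dimension $k$ embeds in $R^{2k+1}$ [16], and $\Lambda$ is an arc. This gives the following consequence.

**Corollary 4.1.** *Let $X$ be a nonempty compact metrizable space of finite dimension $k$. Then $X\times[0,1]$ is homeomorphic to the solution set of an admissible pair on $R^{2k+3}$ with a coercive, locally Lipschitz objective.*

Taking $K\subset R$ to be the Cantor set in Theorem 4.1 gives a compact solution set in $R^3$ with uncountably many components.

**Remark 4.1.** *If $(f,\eta)$ is admissible and $\eta$ is continuous, then $S$ is contractible. Indeed, fix $\bar x\in S$. By [4, Theorem 4.1], the homotopy $y+t\eta(\bar x,y)$ keeps $S$ in $S$. By Condition A, its final map extends to a continuous map $R^n\to S$. So discontinuous kernels are necessary in Theorem 4.1.*

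Next we show that the arc $\Lambda$ cannot be straightened. In particular, no compact factor $L\subset R$ works for all $K$.

**Theorem 4.2.** *Let $L$ be a nonempty compact subset of a line in $R^k$. Then $\{0,1\}\times L$ is not the solution set of any admissible pair on $R^{1+k}$.*

**Proof.** Assume that $S=S_0\cup S_1$, where $S_i=\{i\}\times L$, and take a reduced descent map $\pi$. The compact set $B=\operatorname{conv}S$ lies in a plane and contains $I(x)$ for each $x\in B$. Put

$$A_i=\{x\in B:\pi(x)\in S_i\},\qquad W=\overline{A_0}\cap\overline{A_1}.$$

Every connected subset of $B$ meeting both $S_0$ and $S_1$ meets $W$.

The minimum of $f$ on the part of $B$ with first coordinate $1/2$ exceeds $\min f$. If $x\in B$ is near $S_i$, then $I(x)$ misses that part, so $x\in A_i$. Hence $W\cap S=\emptyset$. Let $y$ minimize $f$ on $W$, and put $c=f(y)>\min f$. By symmetry, assume that $p=\pi(y)\in S_0$.

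Choose $y_j\in A_1$ with $y_j\to y$ and $\pi(y_j)\to q'\in S_1$. Then $[y,q']\subseteq\overline{A_1}$, and $f\le c$ on this segment. Its first point $q$ in $S$ belongs to $S_1$.

The vectors $p-y$ and $q-y$ do not have the same direction, since $p\ne q$ are both first points of $S$. They do not have opposite directions either, since $f'_+(y;p-y)<0$ and $f'_+(y;q-y)\le0$ would violate suboddness. Thus $y,p,q$ span a nondegenerate triangle $\Delta\subseteq B$. The set $S$ lies on two opposite sides of the rectangle $B$ and misses $[y,p)\cup[y,q)$, so

$$\Delta\cap S=\{p,q\}.$$

Let $V=[y,p]\cup[y,q]$. We claim that

$$I(x)\cap(V\setminus\{p,q\})=\emptyset\quad\text{for all }x\in\Delta\setminus V.\tag{4.4}$$

If $I(x)$ met $[y,p)$, it would be collinear with $I(y)$, which is impossible for $x\in\Delta\setminus V$. If it met $(y,q)$, it would cross $[y,q']$ transversally at a point outside $S$ and interior to both segments. All the segments lie in one plane, so it would cross $I(y_j)$ in the same way for large $j$. This is also impossible, and (4.4) follows.

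Suppose that $f\ge c$ somewhere in $\Delta\setminus V$. Since $f\le c$ on $V$, some $x\in\Delta\setminus V$ maximizes $f$ on $\Delta$. Put $v=\pi(x)-x$. By (D1) and suboddness, $f'_+(x;-v)>0$, so $-v$ points out of $\Delta$. Hence $x\in(p,q)$, and $v$ points into the open half-plane bounded by the line $pq$ that contains $y$.

The segment $I(x)$ therefore enters $\Delta$ and stays in this half-plane. Its endpoint belongs to $S\setminus\{p,q\}$, so it must leave $\Delta$ through $V\setminus\{p,q\}$. This contradicts (4.4).

It follows that $f<c$ on $[p,q]$. But $[p,q]$ meets $W$, contrary to the choice of $c$. ∎

## 5 Solution sets of differentiable pseudoinvex programs

The objective (4.2) has corners. We now show that they are not needed to obtain arbitrary finite homotopy types.

Let $D$ be the closed unit disc in $R^2$. Fix a nondecreasing $C^\infty$ function $\chi$ that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Put $\chi(\infty)=1$ and $\mu(r)=r^2\chi(r)$, so that $\mu'(r)>0$ for $r>0$. Points of $R^3$ are written $x=(w,z)$, with $w\in R^2$.

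**Lemma 5.1.** *There are a function $h:R^3\to[0,\infty)$ and a mapping $\omega:R^2\times(0,1)\to D\times\{0,1\}$ such that*

1. *$h$ is locally Lipschitz, Fréchet differentiable everywhere, and $C^\infty$ away from $(0,0,1/2)$;*
2. *$h(w,z)>0$ if and only if $0<z<1$;*
3. *for $0<z<1$, $\omega$ is constant on $[x,\omega(x))$ and $\langle\nabla h(x),\omega(x)-x\rangle<0$;*
4. *$\omega(x)\in D\times\{0\}$ for $z\le1/3$, and $\omega(x)\in D\times\{1\}$ for $z\ge1/2$.*

**Proof.** We first work in the half-space of points $(\alpha,\beta,t)$ with $t>0$. Put

$$\rho=\sqrt{\alpha^2+\beta^2},\qquad s=(1-t)_+,\qquad u=12s^2(1+1/\rho),$$

where $u=0$ if $s=0$, and $u=\infty$ if $\rho=0<s$. With $\chi_j=\chi(u-j)$, define

$$H=(2\rho\chi_1-\alpha)(1-\chi_2)-(s/t)^2\chi_2+\rho^2/t-\mu(t-1).\tag{5.1}$$

(i) We examine the regularity of $H$. Let $o=(0,0,1)$. Near any other point with $s=0$, we have $\chi_1=\chi_2=0$. Near a point with $\rho=0<s$, we have $\chi_1=\chi_2=1$. Hence $H$ is $C^\infty$ away from $o$.

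Near $o$, the cutoffs $\chi_j$ vanish unless $u>1$, which forces $\rho=O(s^2)$. Therefore

$$H=-\alpha+O(\rho^2+(t-1)^2),$$

and $H$ is differentiable at $o$. The derivatives of the cutoffs vanish unless $1<u<3$. There $\rho$ is comparable to $s^2$ and $|\nabla u|=O(s^{-2})$, while the factors multiplying the cutoffs are $O(s^2)$. So $\nabla H$ is bounded near $o$.

(ii) We assign to each point a segment or ray along which $H$ has negative derivative. We check that every later point on it is assigned its remaining part.

*Case 1: $u\ge2$.* Move toward the origin. Then $s$ increases and $\rho$ does not, so $u$ is nondecreasing and the point stays in this case. Here $\chi_1=1$, $\mu(t-1)=0$ and $2\rho-\alpha\ge0$. Each of the first three terms of (5.1) is nonincreasing. The third has negative derivative if $\rho>0$, and the second has negative derivative if $\rho=0$.

*Case 2: the point lies on $\ell=\{(\tau,0,1+\tau):\tau\ge0\}$.* Move along $\ell$ in the direction $(1,0,1)$. On this ray $H=-\tau/(1+\tau)-\mu(\tau)$, which has negative derivative.

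*Case 3: $u<2$ and the point is not on $\ell$.* Move in the direction

$$(0,\pm\delta,1),\qquad \delta=\frac{\alpha^2}{20(1+\alpha^2)},$$

with the plus sign exactly when $\beta\ge0$. Along this ray, $\alpha$ and the choice of sign are constant, $\rho$ is nondecreasing, and $u$ is nonincreasing.

The ray misses $\ell$. If $\alpha\ne0$, then $\beta\ne0$ after the start. If $\alpha=0$, the ray could meet $\ell$ only at $o$, and it would have to start directly below $o$, where $u=\infty$.

Along the ray $\chi_2=0$, and $\rho$ increases at rate at most $\delta$. So the derivative of $H$ satisfies

$$\dot H\le2\delta\chi_1+2\delta\rho/t-\rho^2/t^2-\mu'(t-1).$$

If $t\le2$, the inequalities $\delta\le\rho^2/20$ and $\delta\le\rho/40$ bound the sum of the first two terms by

$$\frac{(2t^2+t)\rho^2}{20t^2}\le\frac{\rho^2}{2t^2}.$$

Since $\rho>0$ or $t>1$ in Case 3, we get $\dot H<0$. If $t>2$, then $\chi_1=0$ and $\dot H\le\delta^2-2(t-1)<0$.

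(iii) We transfer the construction to the slab $0<z<1$. The projective map $\Phi(w,z)=(w,z)/(1-z)$ is a diffeomorphism of the slab onto the half-space. Its inverse takes a segment ending at the origin to a segment ending at the origin. It takes a ray with direction $(e,1)$ to a segment ending at the point $(e,1)$. In Cases 2 and 3, $e\in D$.

Let $\omega(x)$ be the endpoint obtained in this way. Put $h=\exp(H\circ\Phi)$ in the slab and $h=0$ elsewhere. Statements 2 and 3 follow. Statement 4 holds because $z\le1/3$ gives $u>3$, and $z\ge1/2$ gives $u=0$. Finally,

$$H\circ\Phi=\begin{cases}\dfrac{|w|^2}{z(1-z)}-\dfrac{(1-2z)^2}{z^2},&0<z\le1/3,\\[2ex] \dfrac{|w|^2}{z(1-z)}-\dfrac{w_1}{1-z}-\dfrac{(2z-1)^2}{(1-z)^2},&2/3\le z<1.\end{cases}$$

Thus $h$ and all its derivatives tend to zero at the two boundary planes, locally uniformly in $w$. This completes statement 1. ∎

**Theorem 5.1.** *Let $X$ be a union of closed faces of $[0,1]^N$ that contains all vertices of the cube. Then there is an admissible pair $(f,\eta)$ on $R^{3N}$ such that*

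1. *$S=D^N\times X$;*
2. *$f$ is coercive, locally Lipschitz and Fréchet differentiable everywhere.*

*Every finite simplicial complex with $N\geq1$ vertices is homotopy equivalent to such a solution set.*

**Proof.** Extend $\omega$ to $R^3$ by $\omega=(0,0,0)$ for $z\le0$ and $\omega=(0,0,1)$ for $z\ge1$. On $R^3$, define

$$h_{[0,1]}=h,\qquad h_{\{0\}}=\chi(2-2z),\qquad h_{\{1\}}=\chi(3z),$$

$$\psi=\mu(|w|^2-1)+\mu(-z)+\mu(z-1).$$

These four functions are nonnegative and have nonpositive derivative at $x$ in the direction $\omega(x)-x$. For $h_{\{0\}}$ and $h_{\{1\}}$, this follows from statement 4 of Lemma 5.1. For $h$ and $\psi$, the derivative is negative wherever the function is positive.

A face of the cube has the form $F=F_1\times\dots\times F_N$, where each $F_i$ is $\{0\}$, $\{1\}$ or $[0,1]$. For $x_i=(w_i,z_i)\in R^3$, put

$$f(x_1,\dots,x_N)=\sum_{i=1}^N\psi(x_i)+\sum_{F\not\subseteq X}\ \prod_{i=1}^Nh_{F_i}(x_i).$$

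Statement 2 holds, and differentiability implies suboddness.

The first sum vanishes exactly when all $w_i\in D$ and $(z_1,\dots,z_N)\in[0,1]^N$. Suppose that this last point lies in the relative interior of a face $F'$. Then the product indexed by $F$ is positive exactly when $F\subseteq F'$. So the second sum vanishes exactly when $F'\subseteq X$. This proves statement 1.

For $x\notin S$, put $\pi(x)=(\omega(x_1),\dots,\omega(x_N))$. This point lies in $S$ because $X$ contains all vertices, and (D2) holds componentwise. No face $F\not\subseteq X$ is a vertex, so every product in $f$ contains a factor $h$. Hence every summand of $f$ has nonpositive derivative along $\pi(x)-x$, and every positive summand has negative derivative. This proves (D1), and Theorem 3.1 supplies $\eta$.

Now let $\Sigma$ be a simplicial complex on $\{1,\dots,N\}$. Its cubical model is

$$X_0=\{z\in[0,1]^N:\ \max_i z_i=1,\ \{i:z_i>0\}\in\Sigma\}.$$

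This is a union of faces, and $z\mapsto z/\sum_i z_i$ maps it homeomorphically onto the polyhedron of $\Sigma$. While some vertex of the cube is missing, add an edge joining a missing vertex to a vertex already present. Each step preserves the homotopy type. The process ends with a set $X$ as in the statement, and $D^N\times X$ is homotopy equivalent to $\Sigma$. ∎

**Remark 5.1.** *For $N=1$ and $X=\{0,1\}$, the solution set consists of two parallel discs in $R^3$, and $f$ is $C^\infty$ away from one point. The exceptional point cannot be removed. Every stationary point of a pseudoinvex function is a global minimizer, and by [6, Theorem 2] a coercive $C^1$ function with this property has a connected set of minimizers.*

**Remark 5.2.** *We do not know whether the objective in Theorem 4.1 can be made differentiable for every compact $K$.*

## 6 Variational-like inequalities

The Stampacchia-type and Minty-type problems studied in [4] ask for $\bar x\in R^n$ such that, respectively,

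$$\text{(SVLI)}\qquad f'_+(\bar x;\eta(x,\bar x))\ge0\quad\text{for all }x\in R^n,$$

$$\text{(MVLI)}\qquad f'_+(x;\eta(\bar x,x))\le0\quad\text{for all }x\in R^n.$$

Denote their solution sets by $S_{\rm SVLI}$ and $S_{\rm MVLI}$.

**Theorem 6.1.** *Let $(f,\eta)$ be admissible with $S\ne\emptyset$. Then $S_{\rm SVLI}=S_{\rm MVLI}=S$. In particular, each set $K\times L$ of Theorem 4.1 and each set $D^N\times X$ of Theorem 5.1 is the common solution set of (P), (SVLI) and (MVLI) for some admissible pair.*

**Proof.** The equality $S_{\rm SVLI}=S$ for pseudoinvex $f$ is [4, Theorem 5.1].

Let $\bar x\in S$. For $x\notin S$, pseudoinvexity gives $f'_+(x;\eta(\bar x,x))<0$. For $x\in S$, this derivative is zero by [4, Lemma 4.1]. Thus $S\subseteq S_{\rm MVLI}$.

Let $y\notin S$ and $v=\eta(\bar x,y)$. Choose $t\in(0,1)$ so small that $x=y+tv\notin S$. Condition C gives $\eta(\bar x,x)=(1-t)v$ and $\eta(y,x)=-tv$. Pseudoinvexity yields $f'_+(x;v)<0$, and suboddness then yields $f'_+(x;\eta(y,x))>0$. Hence $y\notin S_{\rm MVLI}$. ∎
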